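\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\lam}{\bm{\lambda}_\Gamma}
\newcommand{\sG}{\mathbf{s}_\Gamma}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\MG}{\mathbf{M}_\Gamma}
\newcommand{\ED}{\mathbf{E}_{\mathbf{D}}}
\newcommand{\RD}{\widetilde{\mathbf{R}}_{\mathbf{D},\Gamma}}
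\newcommand{\St}{\widetilde{\mathbf{S}}_\Gamma}
\newcommand{\Sh}{\widehat{\mathbf{S}}_\Gamma}
\newcommand{\Lt}{\widetilde{\bm{\Lambda}}_\Gamma}
\newcommand{\Lh}{\widehat{\bm{\Lambda}}_\Gamma}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A short convergence proof for BDDC in optimal control]
{A short convergence proof for a balancing domain decomposition method
for an elliptic optimal control problem with HDG discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{49M41, 65F10, 65N30, 65N55}
\keywords{elliptic optimal control, HDG methods, BDDC algorithms, GMRES}

\begin{abstract}
A short proof is given of the theorem of Liu and Zhang on GMRES with a
balancing domain decomposition by constraints (BDDC) preconditioner, for a
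hybridizable discontinuous Galerkin (HDG) discretization of an elliptic optimal
control problem. The setting is a convex polygon with a divergence-free
Lipschitz velocity, a quasi-uniform mesh of size $h$, stabilization of order
one, and shape-regular subdomains of diameter at most $H$ with straight edges.
Only the edge averages need to be primal. If $\beta$ is the regularization
parameter and $(H^2+h)(1+\beta^{-1/2})(1+\log(H/h))^2$ is below a fixed
constant, then the bound on the convergence rate in the energy norm is
independent of $\beta$ and of the number of subdomains, and depends
polylogarithmically on $H/h$. Our estimates imply the original ones. The proof
compares discrete functions with functions in $H^1_0$ and uses no earlier
estimate for BDDC or HDG methods.
\end{abstract}

\maketitle

\section{Introduction}

HDG methods for the distributed control of advection--diffusion equations are
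studied in \cite{Chen,LZa}. After a rescaling and the elimination of the element
unknowns, they lead to a nonsymmetric positive definite system for the traces of
the state and the adjoint state. This system depends on the regularization
parameter $\beta$.

BDDC preconditioners go back to Dohrmann \cite{Doh}. For symmetric positive
definite problems their analysis reduces to a bound for an average operator (see
\cite{MS}), which was established for HDG methods in \cite{TW}. Tu and Li
\cite{TL} treated advection--diffusion problems by viewing the skew-symmetric
part as a perturbation and the partially assembled problem as a nonconforming
method. Tu and Zhang \cite{TZ} carried this approach over to HDG methods. For
the control problem, Liu and Zhang proposed a BDDC preconditioner in \cite{LZa}
and proved a GMRES convergence estimate in \cite[Theorem 5.1]{LZ}. Their proof
compares the discrete extensions of the control problem with those of two
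advection--diffusion problems and of the Laplacian. It also uses discrete dual
problems for the coupled system, liftings of degree $k+1$, and a series of
lemmas from \cite{TZ}. The related analysis of conforming elements for complex
reaction--diffusion equations in \cite{TZZ} follows ideas from \cite{TL,TZ,LZ}.
BDDC methods for constrained control problems are constructed in \cite{AKR},
where the GMRES theory is left open.

In this article we prove the theorem of Liu and Zhang directly from classical
facts about Sobolev spaces and polynomials. The domain is a convex polygon, and
the conditions on the stabilization and the subdomains are
Assumptions~\ref{as:tau} and~\ref{as:dd}. Three observations shorten the
argument. First, the lower bound for the preconditioned operator follows from an
exact identity, \eqref{eq:identity}, in which a positive square absorbs all
perturbation terms. The loss is then quadratic in the perturbation, so $L^2$
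estimates of order $\eta=(H^2+h)^{1/2}$ suffice where estimates of order $H$
were used before. Second, estimates of order $\eta$ hold for all discrete
functions, whether or not they solve the element problems. Hence no local
solvers have to be estimated or compared. Third, every partially assembled
function is within $O(\eta)$, in $L^2$, of a function in $H^1_0(\Omega)$ given
by a Poisson problem. This one fact provides the Poincar\'e inequality, controls
the advection terms without flux-weighted constraints, and replaces the coupled
dual problems by an energy estimate.

Several ingredients are borrowed. The perturbation viewpoint and the auxiliary
function $\bw$ in Section~\ref{sec:conv} come from \cite{TL}, and the norm comes
from \cite{LZ}. The test function in \eqref{eq:infsup} is a known device for
optimality systems; see \cite{BLS} and \cite[Lemma 4.1]{TZZ}. The projection of
a discrete gradient onto $\nabla H^1_0(\Omega)$ is familiar from a posteriori
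error analysis \cite{DDPV}. Inequality \eqref{eq:ibp} is a consistency estimate
in the manner of \cite{CR}, called limit-conformity in \cite{GDM}.
Lemma~\ref{lem:element} is a form of estimates in \cite{CDGT},
Lemma~\ref{lem:subdomain} is a broken Poincar\'e inequality as in
\cite{Brenner}, and Lemma~\ref{lem:average} uses the classical edge cutoff
argument \cite{BPS,ToW,TW}. All of these are proved here in the form needed.

Sections~\ref{sec:hdg} and~\ref{sec:bddc} describe the discretization and the
preconditioner, and Section~\ref{sec:norms} introduces the extensions and norms.
In Section~\ref{sec:conv} the theorem is stated and derived from the lemmas,
whose proofs are collected in Section~\ref{sec:proofs}.
Section~\ref{sec:conclude} contains final remarks.

\section{Problem setting and HDG discretizations}\label{sec:hdg}

Let $\Omega\subset\mathbb{R}^2$ be a bounded convex polygon, let
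$\bz\in[W^{1,\infty}(\Omega)]^2$ satisfy $\nabla\cdot\bz=0$, and let $\beta>0$.
The control problem is to minimize
$\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\beta2\|u\|^2_{L^2(\Omega)}$ over
$(y,u)\in H^1_0(\Omega)\times L^2(\Omega)$ subject to
$-\Delta y+\bz\cdot\nabla y=u$. Put
\[
\sigma=\beta^{-1/2}.
\]
The scaled optimality system of \cite[Section 2]{LZ}, divided by $\beta^{1/2}$,
is
\[
-\Delta y+\bz\cdot\nabla y-\sigma p=\sigma f,\qquad
-\Delta p-\bz\cdot\nabla p+\sigma y=\sigma g,\qquad y,p\in H^1_0(\Omega).
\]

\subsection{HDG formulation}
Let $\Th$ be a shape-regular, quasi-uniform triangulation with largest element
diameter $h$, and fix a degree $k\ge0$. We write $(\cdot,\cdot)_K$ and
$\langle\cdot,\cdot\rangle_{\partial K}$ for the $L^2$ products on $K$ and
$\partial K$, and omit the subscripts for their sums over $K\in\Th$. The $L^2$
norm on a set $D$ is $\|\cdot\|_D$, and $\|\cdot\|=\|\cdot\|_\Omega$.

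A discrete function $u=(u^\circ,\widehat u)$ consists of a polynomial $u^\circ$
of degree at most $k$ on each element and a polynomial $\widehat u$ of degree at
most $k$ on each side. We call $\widehat u$ the trace of $u$. Let $\widehat X$
be the space of discrete functions whose trace is single-valued and vanishes on
$\partial\Omega$. The HDG equations for the state
$(y_h,\widehat y_h)\in\widehat X$ and its flux $\mathbf{q}_h$ are
\begin{subequations}\label{eq:hdg}
\begin{align}
&(\mathbf{q}_h,\br)-(y_h,\nabla\cdot\br)
 +\langle\widehat y_h,\br\cdot\bn\rangle=0,\label{eq:hdga}\\
&(\nabla\cdot\mathbf{q}_h,v^\circ)
 -\langle\mathbf{q}_h\cdot\bn,\widehat v\rangle
 -(y_h,\bz\cdot\nabla v^\circ)\label{eq:hdgb}\\
&\qquad+\langle\bz\cdot\bn\,\widehat y_h+\tau_1(y_h-\widehat y_h),
 v^\circ-\widehat v\rangle-\sigma(p_h,v^\circ)=\sigma(f,v^\circ),\notag
\end{align}
\end{subequations}
for all $v\in\widehat X$ and all $\br$, where $\mathbf{q}_h$ and $\br$ belong to
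$[P^k(K)]^2$ on each $K$. The adjoint state $(p_h,\widehat p_h)\in\widehat X$
and its flux satisfy the same equations with velocity $-\bz$, stabilizer
$\tau_2$, coupling term $+\sigma(y_h,v^\circ)$ and datum $g$.

\begin{assumption}\label{as:tau}
We have $\tau_1=\tau_2+\bz\cdot\bn$. There are constants $\tau_*,\tau^*>0$ such
that $\tau:=\tau_1-\frac12\bz\cdot\bn=\tau_2+\frac12\bz\cdot\bn$ satisfies
$0\le\tau\le\tau^*$, and $\tau\ge\tau_*$ on at least one side of each element.
\end{assumption}

This follows from \cite[Assumption 1]{LZ}. Here $\tau_*$ is a lower bound for
the numbers $C_K$ of that assumption, whose reciprocals are absorbed into the
generic constant in \cite[Section 6.1]{LZ}.

\subsection{Bilinear forms}
Define the discrete gradient $Gu\in[P^k(K)]^2$ by
\begin{equation}\label{eq:G}
(Gu,\br)_K=-(u^\circ,\nabla\cdot\br)_K
+\langle\widehat u,\br\cdot\bn\rangle_{\partial K}
\qquad\forall\,\br\in[P^k(K)]^2,
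\end{equation}
and set
\begin{align*}
b(u,v)&=(Gu,Gv)+\langle\tau(u^\circ-\widehat u),v^\circ-\widehat v\rangle,\\
t(u,v)&=-(u^\circ,\bz\cdot\nabla v^\circ)
 +\langle\bz\cdot\bn\,\widehat u,v^\circ\rangle,\qquad
c(u,v)=\tfrac12\big(t(u,v)-t(v,u)\big).
\end{align*}
For $u=(y_h,\widehat y_h)$, equation \eqref{eq:hdga} says that
$\mathbf{q}_h=-Gu$. If we integrate one half of $(y_h,\bz\cdot\nabla v^\circ)$
by parts, the left side of \eqref{eq:hdgb} becomes, element by element,
\begin{equation}\label{eq:robin}
b(u,v)+c(u,v)-\sigma(p_h,v^\circ)
-\tfrac12\langle\bz\cdot\bn\,\widehat u,\widehat v\rangle.
\end{equation}
The last term sums to zero on $\widehat X$. In the adjoint equation $b$ is
unchanged and the terms containing $\bz$ change sign.

We write $\bu=(u_1,u_2)$ for a pair of functions and use bold letters for spaces
of pairs, such as $\widehat\bX=\widehat X\times\widehat X$. Operators act on
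each component, and forms are summed over the components. Let
$J\bu=(-u_2,u_1)$ and $\Sigma\bu=(u_1,-u_2)$, and define
\[
z(\bu,\bv)=c(\Sigma\bu,\bv)+\sigma(J\bu^\circ,\bv^\circ),\qquad
a(\bu,\bv)=b(\bu,\bv)+z(\bu,\bv).
\]
The form $b$ is symmetric and $z$ is skew-symmetric. The HDG solution is the
$\bu\in\widehat\bX$ with
$a(\bu,\bv)=\sigma(f,v_1^\circ)+\sigma(g,v_2^\circ)$ for all
$\bv\in\widehat\bX$.

\section{The BDDC algorithm}\label{sec:bddc}

\subsection{Domain decomposition and a partially assembled space}
Let $\Omega_1,\dots,\Omega_N$ be nonoverlapping subdomains with diameters $H_i$
and interface $\Gamma$, and let $H=\max_iH_i$. We now allow each $\Omega_i$ its
own trace $\widehat u^{(i)}$ on $\partial\Omega_i\cap\Gamma$. Traces remain
single-valued inside the subdomains and zero on $\partial\Omega$. The partially
assembled space $\widetilde X\supset\widehat X$ consists of those functions of
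this kind whose primal degrees of freedom agree across $\Gamma$. Let
$X_I\subset\widehat X$ be the subspace with zero trace on $\Gamma$.

\begin{assumption}\label{as:dd}
Each $\Omega_i$ is a connected Lipschitz polygon, made of a uniformly bounded
number of triangles of a shape-regular coarse triangulation that $\Th$ refines.
Its boundary is divided into \emph{edges}, which are straight segments made of
coarse sides. Each edge lies on $\partial\Omega$ or is an edge of exactly one
other subdomain. The average of the trace over each interface edge is a primal
degree of freedom.
\end{assumption}

The geometry is left implicit in \cite{LZ}. We have taken the shape regularity
from \cite[Section 3]{TZ}, on whose estimates \cite{LZ} relies, and we
understand an edge to be straight. Further primal constraints are allowed, in
particular the two flux-weighted constraints of \cite[Assumption 2]{LZ}. For
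$u\in\widetilde X$ and an edge $\cE$, let $u_\cE$ be the average of the trace
over $\cE$. It is the same from both sides.

\subsection{The BDDC preconditioner}
The forms of Section~\ref{sec:hdg} are sums over elements, so they are defined
on $\widetilde\bX$. The Robin conditions in \cite[Section 3.1]{LZ} remove the
last term of \eqref{eq:robin}, and its adjoint counterpart, on each subdomain.
The partially assembled form of that paper is therefore $\beta^{1/2}a$. It is
positive definite by Lemma~\ref{lem:conforming}, whose proof does not use the
operators introduced next.

Let $\Lh\subset\Lt$ be the spaces of interface traces of $\widehat\bX$ and
$\widetilde\bX$. Eliminating the unknowns of $\bX_I$ from $\beta^{1/2}a$ gives
Schur complements $\Sh$ and $\St$ on these spaces. Each mesh side in $\Gamma$
belongs to two subdomains, so the scaled operator $\RD^T:\Lt\to\Lh$ of
\cite[Section 3.2]{LZ} replaces the two traces by their arithmetic mean. The
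preconditioned operator is
\[
\bT=\RD^T\,\St^{-1}\,\RD\,\Sh.
\]

\section{Extensions and norms}\label{sec:norms}

From now on $C$ denotes a constant that depends only on $\Omega$, $k$,
$\|\bz\|_{W^{1,\infty}}$, $\tau_*$, $\tau^*$ and the regularity constants of the
mesh and the subdomains. It is independent of $\beta$, $h$, $H$ and $N$. We set
\begin{equation}\label{eq:parameters}
\eta=(H^2+h)^{1/2},\qquad \eps=(1+\sigma)\eta^2,\qquad L=1+\log\frac Hh.
\end{equation}
Since $h\le H\le\operatorname{diam}\Omega$, we have $\eta\le C$ and
$h+h^{1/2}+H\le C\eta$.

\subsection{Norms}
Let
\[
M(\bu,\bv)=b(\bu,\bv)+\sigma(\bu^\circ,\bv^\circ),\qquad
\|\bu\|_M^2=M(\bu,\bu),\qquad \|\bu\|_b^2=b(\bu,\bu).
\]
We use $\|\cdot\|_b$ for scalar functions too, and write $\|\cdot\|_{b,D}$ when
only the elements in $D$ are counted. The map $J$ preserves both norms. Since
$b$ is symmetric and $c$ is skew-symmetric, $b(\bu,J\bu)=0$ and
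$c(\Sigma\bu,J\bu)=-c(u_1,u_2)-c(u_2,u_1)=0$. Hence
\begin{equation}\label{eq:infsup}
a(\bu,\bu)=\|\bu\|_b^2,\qquad a(\bu,\bu+J\bu)=\|\bu\|_M^2.
\end{equation}

\subsection{Extensions}
Call $\bu\in\widetilde\bX$ \emph{harmonic} if $a(\bu,\bv)=0$ for all
$\bv\in\bX_I$. Let $\cH\lam$ be the harmonic function with interface trace
$\lam\in\Lt$. By the definition of a Schur complement,
\begin{equation}\label{eq:schur}
\sG^T\St\lam=\beta^{1/2}a(\cH\lam,\bv)
\quad\text{for every $\bv\in\widetilde\bX$ with interface trace $\sG$,}
\end{equation}
and likewise for $\Sh$ on $\Lh$. Eliminating first the element unknowns and then
the interior traces has the same result as eliminating them together. Thus $\cH$
is the optimal control extension of \cite[Section 4]{LZ}, and the inner product
used there is
\[
\langle\lam,\sG\rangle_{\MG}=\beta^{1/2}M(\cH\lam,\cH\sG).
\]

We pass between discrete functions and $H^1$ functions by two maps. For
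$u\in\widetilde X$, define $\cR u\in H^1_0(\Omega)$ by
\begin{equation}\label{eq:R}
(\nabla\cR u,\nabla\phi)=(Gu,\nabla\phi)\qquad\forall\,\phi\in H^1_0(\Omega).
\end{equation}
For an $H^1$ function $\phi$, let $\cI\phi=(P\phi,P_\partial\phi)$, where $P$
and $P_\partial$ are the $L^2$ projections onto polynomials of degree at most
$k$ on elements and on sides. Then $\cI$ maps $H^1_0(\Omega)$ into $\widehat X$.

\subsection{Some norm estimates}
Besides scaling and inverse inequalities for polynomials, and the Poincar\'e
inequality in $H^1_0(\Omega)$, we use three classical facts.
\begin{enumerate}
\item[(F1)] \emph{Poincar\'e and trace inequalities} \cite{BS,ToW}. Let $D$ be
an element or a subdomain, of diameter $\ell$. If $\phi\in H^1(D)$ has mean zero
over $D$ or over one of its edges, then
$\ell^{-1}\|\phi\|_D+\ell^{-1/2}\|\phi\|_{\partial D}\le C\|\nabla\phi\|_D$.
\item[(F2)] \emph{Extension theorem and discrete Sobolev inequality}
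\cite[Sections 1.4 and 4.9]{BS}. For $\phi\in H^1(\Omega_i)$ put
$\|\phi\|_{1,i}=\|\nabla\phi\|_{\Omega_i}+H_i^{-1}\|\phi\|_{\Omega_i}$. Then
$\phi$ has an extension in $H^1(\mathbb{R}^2)$ with
$\|\nabla\phi\|_{\mathbb{R}^2}\le C\|\phi\|_{1,i}$. If $\phi$ is continuous and
piecewise linear, then
$\|\phi\|_{L^\infty(\Omega_i)}\le CL^{1/2}\|\phi\|_{1,i}$.
\item[(F3)] \emph{Regularity on convex domains} \cite[Chapter 3]{Grisvard}. If
$\phi\in H^1_0(\Omega)$ and $\Delta\phi\in L^2(\Omega)$, then
$\phi\in H^2(\Omega)$ and $\|\phi\|_{H^2(\Omega)}\le C\|\Delta\phi\|$.
\end{enumerate}
By \eqref{eq:G} and (F1), on each element $K$,
\begin{equation}\label{eq:I}
\begin{gathered}
G\cI\phi=P\nabla\phi,\\
h^{-1}\|\phi-P\phi\|_K+h^{-1/2}\|P\phi-P_\partial\phi\|_{\partial K}
+\|\cI\phi\|_{b,K}\le C\|\nabla\phi\|_K.
\end{gathered}
\end{equation}

The next three lemmas approximate a discrete function on an element, on a
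subdomain and on $\Omega$. Let $\bar u$ be the piecewise constant function whose
value on $K$ is the mean of $\widehat u$ over $\partial K$.

\begin{lemma}\label{lem:element}
For $u\in\widetilde X$ and $K\in\Th$,
\[
\|\widehat u-\bar u\|_{\partial K}+\|u^\circ-\bar u\|_K\le Ch^{1/2}\|u\|_{b,K}.
\]
\end{lemma}

\begin{lemma}\label{lem:subdomain}
For $u\in\widetilde X$ and each $i$, there is a continuous piecewise linear
function $\psi_i$ on $\Omega_i$ such that, for every edge $\cE$ of $\Omega_i$,
\begin{align}
\|\psi_i-u_\cE\|_{1,i}+h^{-1/2}\|\widehat u^{(i)}-\psi_i\|_{\cE}
&\le C\|u\|_{b,\Omega_i},\label{eq:psi}\\
H^{-1/2}\|\widehat u^{(i)}-u_\cE\|_\cE+\eta^{-1}\|u^\circ-u_\cE\|_{\Omega_i}
&\le C\|u\|_{b,\Omega_i}.\label{eq:poincare}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:conforming}
For $u,v\in\widetilde X$,
\begin{gather}
\|\nabla\cR u\|\le\|u\|_b,\qquad
\|u^\circ-\cR u\|\le C\eta\|u\|_b,\label{eq:Rapprox}\\
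|c(u,v)-(\bz\cdot\nabla\cR u,v^\circ)|\le C\eta\|u\|_b\|v\|_b.
\label{eq:capprox}
\end{gather}
Moreover, $\|\cdot\|_b$ is a norm on $\widetilde X$, and for
$\bu,\bv\in\widetilde\bX$,
\begin{gather}
|z(\bu,\bv)|+\sigma|(\bu^\circ,\bv^\circ)|
\le C(1+\sigma)^{1/2}\|\bu\|_M\big(\|\bv^\circ\|+\eta\|\bv\|_b\big),
\label{eq:z}\\
|a(\bu,\bv)|\le C\|\bu\|_M\|\bv\|_M.\label{eq:a}
\end{gather}
\end{lemma}

\section{The convergence rate of the BDDC preconditioned system}
\label{sec:conv}

The following theorem contains \cite[Theorem 5.1]{LZ}; the constants are
compared in Remark~\ref{rem:compare}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:hdg}, let Assumptions~\ref{as:tau}
and~\ref{as:dd} hold, and let $\eps=(H^2+h)(1+\beta^{-1/2})$. There is a
constant $C_0$, independent of $\beta$, $h$, $H$ and $N$, such that with
\[
C_u=C_0(1+\eps)\Big(1+\log\frac Hh\Big)^2,\qquad c_l=1-\eps\,C_u,
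\]
every $\lam\in\Lh$ satisfies
\begin{align*}
c_l\langle\lam,\lam\rangle_{\MG}&\le\langle\lam,\bT\lam\rangle_{\MG},\\
\langle\bT\lam,\bT\lam\rangle_{\MG}&\le C_u^2\langle\lam,\lam\rangle_{\MG}.
\end{align*}
If $c_l>0$, the residuals $\br_m$ of GMRES for $\bT$ in the $\MG$ inner product
satisfy
\[
\|\br_m\|_{\MG}\le\Big(1-\frac{c_l^2}{C_u^2}\Big)^{m/2}\|\br_0\|_{\MG}.
\]
\end{theorem}

\subsection{Average operator estimates}
If $\bv\in\widetilde\bX$ has interface trace $\sG$, let
$\ED\bv=\cH\RD^T\sG\in\widehat\bX$. Put $\Theta=(1+\eps)^{1/2}L\ge1$.

\begin{lemma}\label{lem:average}
If $\be\in\widetilde\bX$ is harmonic and $\bd=\be-\ED\be$, then
\[
\|\bd^\circ\|\le C\eta\|\bd\|_b,\qquad \|\bd\|_M\le C\Theta\|\be\|_b.
\]
\end{lemma}

\subsection{Upper and lower bound estimates}
We need one more lemma. It says that a function orthogonal to the assembled
space is small in $L^2$, uniformly in $\beta$.

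\begin{lemma}\label{lem:orthogonal}
If $\be\in\widetilde\bX$ and $a(\be,\bv)=0$ for all $\bv\in\widehat\bX$, then
$\|\be^\circ\|\le C\eta\|\be\|_b$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the harmonic functions
\[
\bu=\cH\lam,\qquad \bw=\cH\big(\St^{-1}\RD\Sh\lam\big),\qquad
\be=\bw-\bu,\qquad \bd=\be-\ED\be.
\]
Since $\ED\bu=\bu$, we have $\cH\bT\lam=\ED\bw=\bu+\be-\bd$. By
\eqref{eq:schur}, $a(\bw,\bv)=a(\bu,\ED\bv)$, and so
\[
a(\be,\bv)=a(\bu,\ED\bv-\bv)\qquad\forall\,\bv\in\widetilde\bX.
\]
For $\bv\in\widehat\bX$ the right side vanishes, because $\ED\bv-\bv\in\bX_I$.
Taking also $\bv=\be$, we obtain
\begin{equation}\label{eq:two}
a(\be,\bv)=0\quad\forall\,\bv\in\widehat\bX,\qquad\quad
\|\be\|_b^2=-a(\bu,\bd).
\end{equation}
Lemmas~\ref{lem:orthogonal} and~\ref{lem:average} therefore give
\begin{equation}\label{eq:small}
\|\bv^\circ\|\le C\eta\|\bv\|_b,\qquad
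\|\bv\|_b\le\|\bv\|_M\le C\Theta\|\be\|_b
\qquad\text{for }\bv\in\{\be,\bd\}.
\end{equation}

\emph{Upper bound.} By \eqref{eq:two}, \eqref{eq:a} and \eqref{eq:small},
$\|\be\|_b^2\le C\Theta\|\bu\|_M\|\be\|_b$. Hence
\[
\|\cH\bT\lam\|_M\le\|\bu\|_M+C\Theta\|\be\|_b\le C\Theta^2\|\bu\|_M.
\]

\emph{Lower bound.} The first relation in \eqref{eq:two}, with $\bv=\bu$, gives
$b(\bu,\be)=z(\bu,\be)$. The second gives
$-b(\bu,\bd)=\|\be\|_b^2+z(\bu,\bd)$. Thus
\begin{equation}\label{eq:identity}
M(\bu,\cH\bT\lam)=\|\bu\|_M^2+\|\be\|_b^2
+z(\bu,\be+\bd)+\sigma(\bu^\circ,\be^\circ-\bd^\circ).
\end{equation}
By \eqref{eq:z}, \eqref{eq:small} and Young's inequality, the sum of the last
two terms is bounded in absolute value by
\[
C\eps^{1/2}\Theta\|\bu\|_M\|\be\|_b\le\|\be\|_b^2+C\eps\Theta^2\|\bu\|_M^2.
\]
Therefore $M(\bu,\cH\bT\lam)\ge(1-C\eps\Theta^2)\|\bu\|_M^2$. Both bounds of the
theorem follow if $C_0$ is large enough.

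\emph{GMRES.} We conclude as in \cite{EES}. For $\omega=c_l/C_u^2>0$, the two
bounds give $\|I-\omega\bT\|_{\MG}^2\le1-c_l^2/C_u^2$. The minimal residual
property gives $\|\br_m\|_{\MG}\le\|(I-\omega\bT)^m\br_0\|_{\MG}$.
\end{proof}

\begin{remark}\label{rem:compare}
In \cite[Theorem 5.1 and Lemmas 5.11--5.12]{LZ}, $H$ is assumed to be
sufficiently small, and the upper and lower constants are
\[
CC_{ED,M}^2\qquad\text{and}\qquad
C\big(1-Cc_2C_{ED,M}-Cc_3C_{ED,M}^2\big).
\]
Here $c_2>0$, $c_0=1+h\sigma$, $c_3=c_0H(1+\sigma)$ and
$C_{ED,M}=Cc_0(1+c_0H\sigma^{1/2})(1+H\sigma)L$. Since $H^2+h\le CH$, we have
$\eps\le Cc_3$ and $1+\eps\le C(1+H\sigma)$. Our constants thus satisfy
\[
C_u\le CC_{ED,M}^2,\qquad c_l\ge1-Cc_3C_{ED,M}^2
\]
for all $\beta$, $h$ and $H$, and the theorem of Liu and Zhang follows.
Moreover, $c_l\ge\frac12$ and $C_u\le CL^2$ as soon as
$(H^2+h)(1+\beta^{-1/2})L^2$ is below a fixed constant. The lower constant of
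\cite{LZ} is positive only if $H(1+\beta^{-1/2})L^2$ is below a fixed constant.
\end{remark}

\section{Proof of lemmas}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:element}}
Subtracting the same constant from $u^\circ$ and $\widehat u$ changes neither
$Gu$ nor $\|u\|_{b,K}$, so we may assume that $\bar u=0$ on $K$. Then
$\widehat u$ has a continuous primitive along $\partial K$ that vanishes at a
vertex. Extend it to $\varphi\in P^{k+1}(K)$ with zero values at the interior
Lagrange nodes. The rotated gradient $\br\in[P^k(K)]^2$ of $\varphi$ satisfies
$\nabla\cdot\br=0$ and $\br\cdot\bn=\widehat u$, and by scaling
$\|\br\|_K\le Ch^{1/2}\|\widehat u\|_{\partial K}$. By \eqref{eq:G},
$\|\widehat u\|_{\partial K}^2=(Gu,\br)_K$, and hence
\begin{equation}\label{eq:trace}
\|\widehat u\|_{\partial K}\le Ch^{1/2}\|Gu\|_K.
\end{equation}

Let $\Pi$ be the $L^2$ projection onto $P^{k-1}(K)$, with $\Pi=0$ if $k=0$. The
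divergence maps $[P^k(K)]^2$ onto $P^{k-1}(K)$, so we can choose a new $\br$
with $\nabla\cdot\br=\Pi u^\circ$ and $\|\br\|_K\le Ch\|\Pi u^\circ\|_K$. Then
\eqref{eq:G}, \eqref{eq:trace} and an inverse inequality give
$\|\Pi u^\circ\|_K\le Ch\|Gu\|_K$.

Let $F$ be a side of $K$ on which $\tau\ge\tau_*$. If $q\in P^k(K)$ vanishes on
$F$, then $q=\operatorname{dist}(\cdot,\ell_F)\,q'$, where $\ell_F$ is the line
through $F$ and $q'\in P^{k-1}(K)$. If also $\Pi q=0$, then $(q,q')_K=0$ and so
$q=0$. Equivalence of norms and scaling now give
\[
\|u^\circ\|_K\le C\big(\|\Pi u^\circ\|_K+h^{1/2}\|u^\circ\|_F\big).
\]
Finally,
$\|u^\circ\|_F\le\|u^\circ-\widehat u\|_F+\|\widehat u\|_F\le C\|u\|_{b,K}$.
\qed

\subsection{Proof of Lemma~\ref{lem:subdomain}}
If $K,K'\subset\Omega_i$ share a side, then the trace is single-valued there,
and Lemma~\ref{lem:element} gives
$\big|\bar u|_K-\bar u|_{K'}\big|\le C(\|u\|_{b,K}+\|u\|_{b,K'})$. At each
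vertex, let $\psi_i$ take the value of $\bar u$ on one of the adjacent elements
of $\Omega_i$. These elements are bounded in number and connected through common
sides. Hence
\[
\sum_{K\subset\Omega_i}\|\psi_i-\bar u\|_{L^\infty(K)}^2
\le C\|u\|_{b,\Omega_i}^2.
\]
By scaling and Lemma~\ref{lem:element},
\[
\|\nabla\psi_i\|_{\Omega_i}
+h^{-1/2}\|\widehat u^{(i)}-\psi_i\|_{\partial\Omega_i}
+h^{-1/2}\|u^\circ-\psi_i\|_{\Omega_i}\le C\|u\|_{b,\Omega_i}.
\]
Since $h\le C|\cE|$, the mean of $\psi_i$ over $\cE$ differs from $u_\cE$ by at
most $C\|u\|_{b,\Omega_i}$. Thus (F1) yields
\[
H_i^{-1}\|\psi_i-u_\cE\|_{\Omega_i}+H_i^{-1/2}\|\psi_i-u_\cE\|_\cE
\le C\|u\|_{b,\Omega_i}.
\]
The last two displays contain \eqref{eq:psi}, and they give \eqref{eq:poincare}
by the triangle inequality.
\qed

\subsection{Proof of Lemma~\ref{lem:conforming}}
We first show that integration by parts holds up to order $\eta$:
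\begin{equation}\label{eq:ibp}
|(Gu,\bxi)+(u^\circ,\nabla\cdot\bxi)|\le C\eta\|u\|_b\|\nabla\bxi\|
\qquad\forall\,\bxi\in[H^1(\Omega)]^2.
\end{equation}
Let $\bxi_K$ be the mean of $\bxi$ on $K$. By \eqref{eq:G} with $\br=\bxi_K$ and
the divergence theorem,
\begin{align*}
(Gu,\bxi)_K+(u^\circ,\nabla\cdot\bxi)_K
&=(Gu,\bxi-\bxi_K)_K+(u^\circ-\bar u,\nabla\cdot\bxi)_K\\
&\quad-\langle\widehat u-\bar u,(\bxi-\bxi_K)\cdot\bn\rangle_{\partial K}
+\langle\widehat u,\bxi\cdot\bn\rangle_{\partial K}.
\end{align*}
By Lemma~\ref{lem:element} and (F1), the first three terms on the right are
bounded by $Ch^{1/2}\|u\|_{b,K}\|\nabla\bxi\|_K$. In the sum of the fourth terms
only the interface edges remain. On an edge $\cE$ shared by $\Omega_i$ and
$\Omega_j$, the outward normal $\bn_i$ of $\Omega_i$ is constant and the jump of
the trace has mean zero. We may therefore subtract from $\bxi$ its mean
$\bxi_\cE$ over $\cE$. By \eqref{eq:poincare} and (F1),
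\[
|\langle\widehat u^{(i)}-\widehat u^{(j)},(\bxi-\bxi_\cE)\cdot\bn_i\rangle_\cE|
\le CH\big(\|u\|_{b,\Omega_i}+\|u\|_{b,\Omega_j}\big)\|\nabla\bxi\|_{\Omega_i}.
\]
Summation proves \eqref{eq:ibp}.

The first bound in \eqref{eq:Rapprox} is immediate from \eqref{eq:R}. For the
second, let $\phi\in H^1_0(\Omega)$ solve $-\Delta\phi=u^\circ-\cR u$. By
\eqref{eq:R}, \eqref{eq:ibp} with $\bxi=\nabla\phi$, and (F3),
\[
\|u^\circ-\cR u\|^2=-(u^\circ,\Delta\phi)-(Gu,\nabla\phi)
\le C\eta\|u\|_b\|u^\circ-\cR u\|.
\]
The Poincar\'e inequality for $\cR u$ now gives
\begin{equation}\label{eq:global}
\|u^\circ\|\le C\|u\|_b.
\end{equation}
Together with Lemma~\ref{lem:element}, this shows that $\|\cdot\|_b$ is a norm.

Next, let $\bz'$ be $\bz$ minus its mean on each element. Then $|\bz'|\le Ch$,
and $\nabla\cdot\bz'=0$ on each element. Using \eqref{eq:G} with
$\br=(\bz-\bz')v^\circ$, and then the divergence theorem to insert $\bar u$, we
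find
\[
t(u,v)-(Gu,\bz v^\circ)=-(u^\circ-\bar u,\bz'\cdot\nabla v^\circ)
+\langle\bz'\cdot\bn\,(\widehat u-\bar u),v^\circ\rangle-(Gu,\bz'v^\circ).
\]
By Lemma~\ref{lem:element} and inverse inequalities, this is bounded by
$Ch^{1/2}\|u\|_b\|v^\circ\|$. Write $\approx$ for equality up to an error of at
most $C\eta\|u\|_b\|v\|_b$. Then
\[
t(u,v)\approx(Gu,\bz v^\circ)\approx(Gu,\bz\,\cR v)
\approx-(u^\circ,\bz\cdot\nabla\cR v)
\approx-(\cR u,\bz\cdot\nabla\cR v)=(\bz\cdot\nabla\cR u,\cR v).
\]
The first step uses \eqref{eq:global}, the second and fourth use
\eqref{eq:Rapprox}, and the third is \eqref{eq:ibp} with $\bxi=\bz\,\cR v$, for
which $\|\nabla\bxi\|\le C\|v\|_b$. The final expression is skew-symmetric in
$u$ and $v$. Hence
$c(u,v)\approx(\bz\cdot\nabla\cR u,\cR v)\approx(\bz\cdot\nabla\cR u,v^\circ)$,
which is \eqref{eq:capprox}.

It follows from \eqref{eq:capprox} and \eqref{eq:global} that
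\[
|c(\Sigma\bu,\bv)|\le C\|\bu\|_b\big(\|\bv^\circ\|+\eta\|\bv\|_b\big)
\le C\|\bu\|_b\|\bv\|_b.
\]
The first inequality gives \eqref{eq:z}, because
$\|\bu\|_b+\sigma\|\bu^\circ\|\le(1+\sigma)^{1/2}\|\bu\|_M$. The second gives
\eqref{eq:a}.
\qed

\subsection{Proof of Lemma~\ref{lem:average}}
On an edge shared by $\Omega_i$ and $\Omega_j$ we have
$\widehat\bd^{(i)}=\frac12(\widehat\be^{(i)}-\widehat\be^{(j)})$. All edge
averages of $\bd$ therefore vanish, and \eqref{eq:poincare} gives
$\|\bd^\circ\|\le C\eta\|\bd\|_b$.

For the second bound it is enough to find some $\bd_*$ with the same interface
trace as $\bd$ and
\begin{equation}\label{eq:dstar}
\|\bd_*\|_b\le CL\|\be\|_b.
\end{equation}
Indeed, \eqref{eq:poincare} then gives $\|\bd_*^\circ\|\le C\eta\|\bd_*\|_b$, so
that $\|\bd_*\|_M\le C\Theta\|\be\|_b$. As $\bd$ is harmonic,
\eqref{eq:infsup} and \eqref{eq:a} yield
\[
\|\bd\|_M^2=a(\bd,\bd+J\bd)=a(\bd,\bd_*+J\bd_*)\le C\|\bd\|_M\|\bd_*\|_M.
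\]

To construct $\bd_*$, fix a component $e$ of $\be$ and an edge $\cE$ shared by
$\Omega_i$ and $\Omega_j$. Put $\delta=\widehat e^{(i)}-\widehat e^{(j)}$ on
$\cE$ and $A=\|e\|_{b,\Omega_i}+\|e\|_{b,\Omega_j}$. Let $\psi_i,\psi_j$ be
given by Lemma~\ref{lem:subdomain} for $e$, and set $\chi_l=\psi_l-e_\cE$ for
$l=i,j$. Extend $\chi_j$ to $\mathbb{R}^2$ by (F2), and truncate the extension
at $\pm\|\chi_j\|_{L^\infty(\Omega_j)}$. The truncation does not change $\chi_j$
on $\Omega_j$ or increase its gradient. By \eqref{eq:psi} and (F2), the function
$\chi=\chi_i-\chi_j$ on $\Omega_i$ satisfies
\[
\|\nabla\chi\|_{\Omega_i}+L^{-1/2}\|\chi\|_{L^\infty(\Omega_i)}
+h^{-1/2}\|\delta-\chi\|_\cE\le CA.
\]

Let $s_1$, $s_2$ and $s$ be the distances to $\partial\Omega_i\setminus\cE$, to
$\cE$, and to the nearer endpoint of $\cE$. Shape regularity gives
$s\le C(s_1+s_2)$. The cutoff function
\[
\theta=\frac{s_1}{\max(h,s_1+s_2)}
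\]
takes values in $[0,1]$, vanishes on $\partial\Omega_i\setminus\cE$, and equals
$1$ on $\cE$ outside a set of length at most $Ch$. Also
$|\nabla\theta|\le C/\max(h,s)$, so integration in polar coordinates about the
endpoints gives $\|\nabla\theta\|_{\Omega_i}^2\le CL$. Consequently
\[
\|\nabla(\theta\chi)\|_{\Omega_i}+h^{-1/2}\|\delta-\theta\chi\|_\cE\le CLA.
\]

Take $\cI(\theta\chi)$ on $\Omega_i$ and replace its trace on $\cE$ by $\delta$.
This adds $P_\partial(\delta-\theta\chi)$ to the trace on $\cE$. By \eqref{eq:G}
and an inverse inequality, the change has $\|\cdot\|_{b,\Omega_i}$ seminorm at
most $Ch^{-1/2}\|\delta-\theta\chi\|_\cE$. In view of \eqref{eq:I}, the
resulting function $v^{i,\cE}$ satisfies $\|v^{i,\cE}\|_{b,\Omega_i}\le CLA$.
Its trace is $\delta$ on $\cE$ and zero on the rest of $\partial\Omega_i$.
Define the corresponding component of $\bd_*$ on $\Omega_i$ as
$\frac12\sum_\cE v^{i,\cE}$, summed over the interface edges of $\Omega_i$. Each
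subdomain has a bounded number of edges, so \eqref{eq:dstar} holds.
\qed

\subsection{Proof of Lemma~\ref{lem:orthogonal}}
Let $\brho=\cR\be$ and $\bphi=\brho+J\brho$. By \eqref{eq:I} and \eqref{eq:R},
$(G\be,G\cI\bphi)=(\nabla\brho,\nabla\bphi)$. Also
$(J\be^\circ,P\bphi)=(J\be^\circ,\bphi)$. Thus \eqref{eq:I},
\eqref{eq:capprox} and \eqref{eq:Rapprox} give the following estimates for the
three parts of $a(\be,\cI\bphi)$:
\begin{align*}
|b(\be,\cI\bphi)-(\nabla\brho,\nabla\bphi)|
&\le C\eta\|\be\|_b\|\nabla\brho\|,\\
|c(\Sigma\be,\cI\bphi)-(\bz\cdot\nabla\Sigma\brho,\bphi)|
&\le C\eta\|\be\|_b\|\nabla\brho\|,\\
|\sigma(J\be^\circ,P\bphi)-\sigma(J\brho,\bphi)|
&\le C\eta\|\be\|_b\,\sigma\|\brho\|.
\end{align*}
Here $(\nabla\brho,\nabla\bphi)=\|\nabla\brho\|^2$ and
$(J\brho,\bphi)=\|\brho\|^2$, while
\[
(\bz\cdot\nabla\Sigma\brho,\bphi)
=\int_\Omega\bz\cdot\nabla
\big(\tfrac12\rho_1^2-\rho_1\rho_2-\tfrac12\rho_2^2\big)\,dx=0.
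\]
Since $\cI\bphi\in\widehat\bX$, we have $a(\be,\cI\bphi)=0$. With
$Q=(\|\nabla\brho\|^2+\sigma\|\brho\|^2)^{1/2}$, it follows that
\[
Q^2\le C\eta\|\be\|_b\big(\|\nabla\brho\|+\sigma\|\brho\|\big)
\le C\eta(1+\sigma)^{1/2}\|\be\|_b\,Q.
\]
The Poincar\'e inequality gives $(1+\sigma)^{1/2}\|\brho\|\le CQ$, and hence
$\|\brho\|\le C\eta\|\be\|_b$. By \eqref{eq:Rapprox}, the same bound holds for
$\|\be^\circ\|$.
\qed

\section{Concluding remarks}\label{sec:conclude}

Under Assumptions~\ref{as:tau} and~\ref{as:dd}, the convergence theorem of
\cite{LZ} follows from the identity \eqref{eq:identity}, the map $\cR$ and an
edge cutoff. The argument covers every fixed degree $k\ge0$. It uses elliptic
regularity once, for the Laplacian, and it does not use the flux-weighted
constraints. Two limitations of \cite{LZ} remain. The constants depend on $\bz$,
so the advection-dominated limit is not covered. Also, $c_l$ is positive only if
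$H$ and $h$ are small in terms of $\beta$, although the experiments in
\cite[Section 7]{LZ} show good convergence for very small $\beta$.

\end{document}
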